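# Per-Node Power Balance in Large Lossless Networks: A Volume-Growth Dichotomy for Transient Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-node power balance asks each control area to cover its own load change. This paper determines when that rule can also protect frequencies and tie-line flows during the transient, if arbitrarily many areas are disturbed at once. We consider lossless networks of bounded degree with fixed voltages, sinusoidal or linearized flows, first-order actuators, and heterogeneous parameters in a fixed range. Suppose the number of areas within $r$ hops grows subexponentially in $r$. Then, for all feasible disturbances below a threshold, a completely decentralized controller respects the capacity limits, converges to the optimal dispatch, and keeps every frequency and flow deviation within a constant multiple of the largest single disturbance. Neither the threshold nor the constant depends on network size, and damping need not dominate inertia. Conversely, take any graph family of exponential growth and any fixed ratio of reserve to disturbance. There is then a parameter range in which arbitrarily small disturbances force excursions of a fixed size under every control whose commands respect the capacity limits, even a centralized one that knows the disturbance.

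## I. Introduction

An interconnected power system can be operated so that every area absorbs its own disturbance. Wang, Liu, Low, Zhao and Mei [1] call this *per-node power balance*. For linearized flows, they show that a saturated controller without communication restores the frequency and all tie-line flows at minimum cost, and never violates the regulation capacities. Actuators take time to respond, however, and meanwhile the disturbances travel through the network and add up. We ask whether local adequacy gives transient security. If each area receives a small disturbance that it can cover, do all frequencies and flows stay near their schedules, however large the network is?

Earlier guarantees fall roughly into three groups. The first concerns convergence. Primal-dual and passivity-based designs [1]–[4] and decentralized frequency-domain tests [5], [6] give stability at any size, but do not bound the worst excursion uniformly in size.

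The second concerns transient limits. Barrier controllers keep frequencies in a band when enough actuation is available [7], [8]. Energy functions and their refinements certify a given network [9], [10]. However, $n$ disturbances of size $\delta$ carry energy of order $n\delta^2$, while a bounded amount of energy can overload one line. The classical energy argument therefore covers only $\delta=O(n^{-1/2})$.

The third group bounds the maximum norm uniformly in size, by assuming that local dissipation dominates the coupling [11] or by designing the coupling [12]. Neither applies to a lightly damped transmission network.

In terms of method, the closest results come from analysis. Subexponential growth makes the $\ell^p$ spectrum of a graph Laplacian independent of $p$ [13], a principle that goes back to Hulanicki [14]. This fails on regular trees [15]. Spectral information excludes exponential amplification, but it does not give boundedness, because the spectrum reaches zero. Nonlinear stability is known for summable perturbations of first-order oscillators on certain infinite graphs [16], and for bounded perturbations of wave trains on the line [17]. We know of no earlier necessary and sufficient condition on the topology for a size-independent nonlinear margin.

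This paper gives such a condition for lossless networks of bounded degree.

1. *Sufficiency:* under subexponential growth, a completely decentralized controller has a size-independent margin in every fixed parameter range.
2. *Necessity:* every family of exponential growth has a parameter range in which no control with capacity-limited commands has such a margin.
3. *General areas:* the underlying stability theorem allows any uniformly strictly passive linear area dynamics. It covers the controller of [1] when the reserves exceed a size-independent multiple of the disturbance.

Section II gives the model. Section III presents the controller and the results. Section IV applies them to several topologies, and Section V concludes. The proofs are in the appendices.

## II. Network Model

The network is a finite connected graph $G=(N,E)$ whose nodes are control areas. We write $j\sim k$ for a tie line. All variables are deviations from a scheduled steady state, with angles measured in the frame rotating at nominal frequency. Area $j$ has angle $\theta_j$, frequency $\omega_j$, generation $P^g_j$, controllable load $P^l_j$ and a constant load change $p_j$:

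$$
\begin{aligned}
\dot\theta_j&=\omega_j,\\
M_j\dot\omega_j&=P^g_j-P^l_j-p_j-D_j\omega_j-q_j(\theta),\\
T^g_j\dot P^g_j&=-P^g_j+v^g_j,\qquad T^l_j\dot P^l_j=-P^l_j+v^l_j .
\end{aligned}\tag{1}
$$

The net export is $q_j=\sum_{k\sim j}P_{jk}$, where

$$P_{jk}=B_{jk}\big[\sin(\varphi_{jk}+\theta_j-\theta_k)-\sin\varphi_{jk}\big].\tag{2}$$

Here $B_{jk}=B_{kj}$, and $\varphi_{jk}=-\varphi_{kj}$ is the scheduled angle difference. The *DC model*, used in [1], replaces (2) by its linearization. All results hold for both models. The generation command includes the droop term: in the notation of [1], $v^g_j=u^g_j-\omega_j/R_j$.

A control is *admissible* if it is measurable and, at all times,

$$\underline P^g_j\le v^g_j\le\overline P^g_j,\qquad \underline P^l_j\le v^l_j\le\overline P^l_j.\tag{3}$$

These capacity intervals contain zero and are otherwise arbitrary. Starting from zero, $P^g_j$ and $P^l_j$ then stay in the same intervals.

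Let $\mathcal G$ be any family of finite connected graphs with degrees at most $\Delta$. Let $V(r)$ be the largest number of nodes in a ball of radius $r$ in a graph of $\mathcal G$. Since $V(r+r')\le V(r)V(r')$, the limit

$$h(\mathcal G):=\lim_{r\to\infty}\frac{\log V(r)}r=\inf_{r\ge1}\frac{\log V(r)}r\tag{4}$$

exists. The growth is *subexponential* if $h=0$ and *exponential* if $h>0$. Given $\Lambda\ge1$, we use the following assumptions.

**A1:** $G\in\mathcal G$. The numbers $B_{jk}$, $B_{jk}\cos\varphi_{jk}$, $M_j$, $D_j$, $T^g_j$, $T^l_j$, and the cost weights and gains introduced below, lie in $[1/\Lambda,\Lambda]$.

**A2:** The system starts from zero, and the disturbance is feasible: $\underline P^g_j-\overline P^l_j\le p_j\le\overline P^g_j-\underline P^l_j$ for all $j$.

The networks satisfying A1 form the *class* $(\mathcal G,\Lambda)$. Throughout, $\|\cdot\|$ is the maximum norm over all scalar coordinates, or the induced matrix norm.

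## III. Transient Security of Per-Node Power Balance

### A. Control goals

In steady state we require, as in [1], that $\omega=0$, that every $P_{jk}=0$, and that each area solves

$$\min\ \tfrac12\alpha_j(P^g_j)^2+\tfrac12\beta_j(P^l_j)^2\quad\text{s.t.}\quad P^g_j-P^l_j=p_j\ \text{ and the capacity limits.}\tag{5}$$

With $[x]_a^b=\min\{b,\max\{a,x\}\}$, the solution is

$$P^{g*}_j(p_j)=\left[\frac{\beta_jp_j}{\alpha_j+\beta_j}\right]_{\max\{\underline P^g_j,\ p_j+\underline P^l_j\}}^{\min\{\overline P^g_j,\ p_j+\overline P^l_j\}},\qquad P^{l*}_j(p_j)=P^{g*}_j(p_j)-p_j .$$

Both functions are 1-Lipschitz and vanish at zero. The transient goal is the following.

**Definition 1.** The class $(\mathcal G,\Lambda)$ has a *size-independent margin* if for every $c>0$ there is $\delta>0$ with this property. For every network in the class, all capacity limits, and every $p$ satisfying A2 with $\|p\|\le\delta$, some admissible control keeps all $|\omega_j(t)|$ and $|P_{jk}(t)|$ below $c$ for all $t\ge0$.

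The control in this definition may depend on the whole network and on $p$.

### B. Decentralized controller

Each area estimates its disturbance and commands the corresponding dispatch. With $\hat p_j(0)=0$, let

$$
\begin{aligned}
\dot{\hat p}_j&=\gamma_j\big(P^g_j-P^l_j-M_j\dot\omega_j-D_j\omega_j-q_j-\hat p_j\big),\\
v^g_j&=P^{g*}_j(\hat p_j),\qquad v^l_j=P^{l*}_j(\hat p_j).
\end{aligned}\tag{6}
$$

**Remark 1 (Implementation).** As in [1], area $j$ needs its own $M_j$ and $D_j$ and local measurements only. Using $\hat p_j+\gamma_jM_j\omega_j$ as the state avoids differentiating $\omega_j$. Dispatching an estimated imbalance is an established idea [18], [19]. The new part is the transient guarantee.

### C. Design rationale

Under (6), each area's imbalance is an exponentially decaying pulse. It remains to bound the response of the swing equations to simultaneous pulses. Let $L$ be the Laplacian with weights $B_{jk}\cos\varphi_{jk}$, and let $A=D^{-1}L$. Without forcing,

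$$\dot\theta+A\theta=-D^{-1}M\ddot\theta+g(\theta),$$

where $g$ is quadratic in the angle differences. The heat equation on the left obeys a maximum principle, which inertia destroys.

On every graph of bounded degree, $\|Ae^{-tA}\|=O(t^{-1/2})$. At this rate inertia is a borderline perturbation: its effect on $\theta$ is governed by $\int_0^t r^{-1/2}(t-r)^{-1/2}dr=\pi$, with a coefficient that need not be small. Subexponential growth improves the rate to $o(t^{-1/2})$, which supplies the missing small factor. Under exponential growth, waves arriving from exponentially many areas can outweigh the damping along the way.

### D. Size-independent margin

**Theorem 1.** Suppose $h(\mathcal G)=0$. For every $\Lambda$ there are $\delta,C>0$, depending only on $\mathcal G$ and $\Lambda$, such that the following holds under A1, A2 and $\|p\|\le\delta$.

1. The controller (6) is admissible, and for all $t\ge0$,
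$$\|\theta(t)\|+\max_{j\sim k}|P_{jk}(t)|\le C\|p\|,\qquad \|\omega(t)\|\le\frac{C\|p\|}{\sqrt{1+t}} .$$
2. The dispatch converges to the solution of (5), and every $P_{jk}(t)$ tends to zero.

In the DC model one can take $\delta=\infty$.

**Theorem 2.** Suppose $h(\mathcal G)>0$. There is $c>0$ such that, for every reserve ratio $\kappa\ge1$, some $\Lambda$ has the following property. For every $\delta>0$ there are a network in $(\mathcal G,\Lambda)$ and a disturbance with $0<\|p\|\le\delta$ such that, when all capacity intervals equal $[-\kappa\|p\|,\kappa\|p\|]$, every admissible control gives, from the zero state,

$$\sup_t\|\omega(t)\|\ge c\qquad\text{and}\qquad\sup_t\max_{j\sim k}|P_{jk}(t)|\ge c .$$

The disturbance in Theorem 2 is feasible, so the two theorems give the characterization.

**Corollary 3.** The class $(\mathcal G,\Lambda)$ has a size-independent margin for every $\Lambda$ if and only if $\mathcal G$ has subexponential growth. In that case the decentralized controller (6) provides such a margin.

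**Remark 2 (Scope).** Theorem 2 asserts failure in some parameter range. Its actuator time constants grow with $\kappa$, but not with network size. It uses the bound (3) on the commands, without which an area could cancel its disturbance arbitrarily fast.

Theorems 1 and 2 are proved in Appendices C and D.

### E. Stability with general area dynamics

Theorem 1 follows from a more general result. Consider

$$\dot\theta_j=\omega_j=e_1^T\xi_j,\qquad \dot\xi_j=F_j\xi_j-b_jq_j(\theta)+d_j(t),\tag{7}$$

where $e_1$ is the first unit vector. Write $X=(\theta,\xi)$.

**A3:** The graph and the lines satisfy A1. The dimension of $\xi_j$ and the Euclidean norms of $F_j$ and $b_j$ are at most $\Lambda$. There are symmetric matrices $Q_j$ with

$$\Lambda^{-1}I\preceq Q_j\preceq\Lambda I,\qquad Q_jF_j+F_j^TQ_j\preceq-\Lambda^{-1}I,\qquad Q_jb_j=e_1 .$$

This is uniform strict passivity from $-q_j$ to $\omega_j$.

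**Theorem 4.** Suppose $h(\mathcal G)=0$ and A3 holds. There are $\delta,C>0$, depending only on $\mathcal G$ and $\Lambda$, such that $\|X(0)\|+\int_0^\infty\|d\|\le\delta$ implies, for all $t\ge0$,

$$\|\theta(t)\|\le C\Big(\|X(0)\|+\int_0^t\|d(s)\|\,ds\Big),\qquad
\|\xi(t)\|\le C\Big(\frac{\|X(0)\|}{\sqrt{1+t}}+\int_0^t\frac{\|d(s)\|\,ds}{\sqrt{1+t-s}}\Big).$$

The choice $\xi_j=\omega_j$ gives the classical swing equations. The theorem also applies to the saturated PI law of [1]:

$$
\begin{aligned}
\dot\lambda_j&=\gamma^\lambda_j(P^g_j-P^l_j-p_j),\qquad\lambda_j(0)=0,\\
v^g_j&=\big[P^g_j-\gamma^g_j(\alpha_jP^g_j+\omega_j+\lambda_j)\big]_{\underline P^g_j}^{\overline P^g_j},\\
v^l_j&=\big[P^l_j-\gamma^l_j(\beta_jP^l_j-\omega_j-\lambda_j)\big]_{\underline P^l_j}^{\overline P^l_j}.
\end{aligned}\tag{8}
$$

**Corollary 5.** Theorem 1 holds with (8) in place of (6), provided every capacity limit has absolute value at least $C\|p\|$.

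We comment on the proof of Theorem 4 in Appendices A and B. The estimate for each time derivative of $\theta$ involves the next one, so we control about $\sqrt t$ derivatives together. Heat-kernel smoothing handles the lower orders, and passivity handles the highest ones. We do not use pointwise decay of the angle differences. Their squares are instead integrated against the heat kernel, in the spirit of the norm of Koch and Tataru [20].

## IV. Case Studies

The following examples are analytical.

### A. Geographic networks

Suppose the areas are points in the plane at mutual distance at least $\ell_0$, and lines have length at most $\ell_1$. Lines may cross. Packing discs gives $V(r)\le(1+2r\ell_1/\ell_0)^2$, so Theorem 1 covers all such networks at once. Bottlenecks are allowed, and inertia need not be proportional to damping.

The per-node rule matters here. On a path of $2n$ areas, take $p_j=\delta$ on one half and $p_j=-\delta$ on the other. If only the total must be balanced, the cheapest dispatch is zero, and the middle line must carry $n\delta$ in equilibrium. Under (6), for small feasible $\delta$, its deviation never exceeds $C\delta$.

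### B. Trees and expanders

Complete binary trees have $h>0$, as does every bounded-degree expander family. Theorem 2 applies to both. Thus neither planarity nor a uniformly positive algebraic connectivity ensures a size-independent margin.

## V. Conclusion

For lossless networks of bounded degree with capacity-limited commands, local adequacy gives a size-independent transient margin in every parameter range exactly when the growth is subexponential. No communication is needed in that case. We have not optimized the constants. The results do not cover line losses, voltage dynamics, or the law (8) when its saturations are active.

## Appendix A. Linear Estimates

In Appendices A and B we assume $h=0$ and A3. Constants $C$ depend only on $\mathcal G$ and $\Lambda$. We take $d=0$ until the last step of Appendix B. Products, absolute values and inequalities of node-indexed vectors are taken node by node.

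By A3, $F_j^{-1}$ is uniformly bounded. Define

$$\frac1{D_j}:=-e_1^TF_j^{-1}b_j,\qquad \zeta_j:=-e_1^TF_j^{-1}\xi_j .$$

With $u=F_j^{-1}b_j$ we have $1/D_j=-u^TF_j^TQ_ju$, so $1/C\le D_j\le C$. The first component of $\xi_j=F_j^{-1}(\dot\xi_j+b_jq_j)$ reads $\omega_j=-\dot\zeta_j-q_j/D_j$. Hence

$$\dot\theta+A\theta=-\dot\zeta+g,\qquad A:=D^{-1}L,\quad g:=D^{-1}(L\theta-q).\tag{A.1}$$

Eliminating $q_j$ from the same two identities expresses $\xi_j$ linearly in $\omega_j$ and $\dot\xi_j$. Thus, for $k\ge1$,

$$|\xi^{(k-1)}|\le C\big(|\theta^{(k)}|+|\xi^{(k)}|\big).\tag{A.2}$$

The first lemma is a finite-graph form of the localization principle behind [13], [14].

**Lemma A.1.** Let $Z$ be a matrix with node-indexed blocks of size at most $n_0$, which vanish unless the two nodes are equal or adjacent. Suppose $\|Z\|\le z$. For integers $m,r\ge0$, $t\ge0$ and $1\le\mathsf p<\infty$,

$$\|Z^me^{tZ}\|\le\big(n_0V(m+r)\big)^{1/\mathsf p}\,\|Z^me^{tZ}\|_{\mathsf p}+z^me^{ezt-r}.$$

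*Proof.* Fix a node and a vector with $\|x\|\le1$. The part of $x$ within distance $m+r$ of the node has $\ell^{\mathsf p}$ norm at most $(n_0V(m+r))^{1/\mathsf p}$. The rest contributes at most $z^m\sum_{i>r}(zt)^i/i!\le z^me^{ezt-r}$ at that node. ∎

For $t>0$, the matrix $H_t:=e^{-tA}$ is stochastic with positive entries. Let $J(t)$ be the supremum of $\sum_k(AH_t)_{jk}^2/(H_t)_{jk}$ over all networks satisfying A3 and all nodes $j$. By Cauchy–Schwarz,

$$|AH_tu|^2\le J(t)\,H_t|u|^2,\qquad\|AH_t\|\le J(t)^{1/2}.\tag{A.3}$$

**Lemma A.2.** $J(t)\le C/t$ for all $t>0$, and $tJ(t)\to0$ as $t\to\infty$.

*Proof.* Choose a uniform constant $a\ge\max_jA_{jj}$. Row $j$ of $H_t$ is the law of the position $Y$ of the chain $I-A/a$, started at $j$, after an independent Poisson number $\mathsf n$ of steps with mean $at$. Differentiating the Poisson weights gives

$$-(AH_t)_{jk}=\mathbb E\big[(\mathsf n/t-a)\mathbf 1_{Y=k}\big].$$

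Put $U=\mathbb E[\mathsf n/t-a\mid Y]$. The sum defining $J$ equals $\mathbb EU^2\le a/t$. Also $\mathbb E|U|\le\|AH_t\|$, and $\mathbb EU^4\le C/t^2$ for $t\ge1$. Since $\mathbb EU^2\le(\mathbb E|U|)^{2/3}(\mathbb EU^4)^{1/3}$, it suffices to show that $\sqrt t\,\|AH_t\|\to0$ uniformly.

By [21], a symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^{\mathsf p}$, $1<\mathsf p<\infty$, in the sector of half-angle $\arccos|1-2/\mathsf p|$. Here the symmetrizing measure is $(D_j)$, which is comparable to counting measure. For $\mathsf p\ge2$ the sector contains the disc of radius $t/\sqrt{\mathsf p}$ about $t$. Cauchy's estimate gives $\|AH_t\|_{\mathsf p}\le C\sqrt{\mathsf p}/t$.

Apply Lemma A.1 with $Z=-A$, $z=2a$, $m=1$, $r=\lceil(ez+1)t\rceil$ and $\mathsf p=2+\log V(r+1)$. Since $h=0$,

$$\|AH_t\|\le\frac{C\sqrt{2+\log V(r+1)}}t+Ce^{-t}=o(t^{-1/2}).\qquad∎$$

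Write (7) as $\dot X=ZX+\mathcal R$, where $Z$ is the linearization and $\mathcal R_j=(0,\,b_jD_jg_j)$.

**Lemma A.3.** For every $\mu>0$ there are an integer $m\ge1$ and $\tau_*>0$ such that $\|Z^me^{\tau_*Z}\|\le\mu^m$ for all networks satisfying A3.

*Proof.* Along $\dot X=ZX$, the energy $W_1=\frac12\sum_j\xi_j^TQ_j\xi_j+\frac12\theta^TL\theta$ satisfies $\dot W_1\le-\|\xi\|_2^2/(2\Lambda)$. By (A.1) with $g=0$, the function $W_2=\frac12(\theta+\zeta)^TD(\theta+\zeta)$ satisfies

$$\dot W_2=-(\theta+\zeta)^TL\theta\le-\tfrac12\theta^TL\theta+C\|\xi\|_2^2 .$$

Let $W$ be $W_2$ plus a large multiple of $W_1$. Then $W$ is uniformly comparable to $\|X\|_2^2$, and

$$\|ZX\|_2^2\le C(\|\xi\|_2^2+\theta^TL\theta)\le-C\dot W .$$

Consequently $\|e^{tZ}\|_2\le C$, and

$$t\,\|Ze^{tZ}X\|_2^2\le C\int_0^t\|Ze^{sZ}X\|_2^2\,ds\le C\|X\|_2^2 .$$

Choose $t_1$ so that $\|Ze^{t_1Z}\|_2\le\mu/4$ for all networks. With a uniform bound $z\ge\|Z\|$, choose an integer $r_1\ge0$ such that $ze^{ezt_1-r_1}\le\mu/4$. Lemma A.1 with $\mathsf p=2$ and $r=mr_1$ gives

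$$\|Z^me^{mt_1Z}\|\le\big(C\,V(m+mr_1)^{1/2}+1\big)(\mu/4)^m .$$

Since $h=0$, this is at most $\mu^m$ for large $m$. ∎

## Appendix B. Proof of Theorem 4

We allow complex initial states, which the last step requires.

**Two identities.** Put $I_{t,\tau}[f]=\int_0^\tau H_rf(t-r)\,dr$. Integration by parts gives

$$I_{t,\tau}[\dot f]=f(t)-H_\tau f(t-\tau)-\int_0^\tau AH_rf(t-r)\,dr.\tag{B.1}$$

Let $\Gamma(u)_j=\sum_{j'\sim j}|A_{jj'}|\,|u_j-u_{j'}|^2$. If $\dot u+Au=f$, then $(\partial_t+A)|u|^2=2\operatorname{Re}(\bar uf)-\Gamma(u)$. Therefore

$$|u(t)|^2+I_{t,\tau}[\Gamma(u)]=H_\tau|u(t-\tau)|^2+2\operatorname{Re}I_{t,\tau}[\bar uf].\tag{B.2}$$

**Weights.** We use the classical analytic majorants and associated time windows,

$$w_k(t)=\frac{k!}{(k+1)^2(1+t)^{k/2}},\qquad\tau_k=\frac t{2(k+1)^2}.$$

They satisfy

$$\sum_{i=0}^k\binom ki w_iw_{k-i}\le Cw_k,\qquad\frac{k+1}{4\sqrt{1+t}}\le\frac{w_{k+1}}{w_k}\le\frac{k+1}{\sqrt{1+t}},\tag{B.3}$$

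$$w_i(s)\le Cw_i(t)\quad\text{for } t-\tau_k\le s\le t,\ \ i\le k+2.\tag{B.4}$$

**Bootstrap hypothesis.** Let $a_0=\|\theta\|$, and $a_k=\|\xi^{(k-1)}\|$ for $k\ge1$. Then $\|\theta^{(k)}\|\le a_k$ and $\|\zeta^{(k)}\|\le Ca_{k+1}$.

We choose, in this order, a small $\epsilon$, a small $\nu\le1/2$, a large $T_0$, and a small upper bound for a number $\rho$. Constants $C'$ may depend on $\epsilon,\nu,T_0$, while constants $C$ do not. Set $K(t)=4+\nu\sqrt t$, and assume

$$a_k(s)\le\rho\,w_k(s)\quad\text{for }0\le s\le T,\ \ 0\le k<K(s).\tag{B.5}$$

Steps 1–6 show that $a_k(t)\le\rho w_k(t)/2$ for $t\le T$ and $0\le k\le K(t)$.

**Step 1: the nonlinear term.** By (2), $g_j$ is a sum over incident lines of terms $\eta^2\Psi(\eta)$. Here $\eta$ is the deviation of the angle difference, and $\Psi$ has Taylor coefficients bounded by $C$.

For $i<K$, Leibniz's rule with (B.3) and (B.5) gives $|(\eta^n)^{(i)}|\le(C\rho)^nw_i$. For small $\rho$, it follows that $|(\Psi(\eta))^{(i)}|\le Cw_i$. Thus, for $k<K$,

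$$|g^{(k)}|\le C\sum_{i_1+i_2+i_3=k}\frac{k!}{i_1!\,i_2!\,i_3!}\,\Gamma(\theta^{(i_1)})^{1/2}\,\Gamma(\theta^{(i_2)})^{1/2}\,w_{i_3}.\tag{B.6}$$

In particular,

$$\|g^{(k)}\|\le C\rho^2w_k,\qquad|g|\le C\Gamma(\theta),\qquad|g|^2+|\dot g|^2\le C\rho^2\Gamma(\theta).\tag{B.7}$$

We claim that, if $t\le T$ and $k+2<K(t/2)$, then

$$\big\|I_{t,\tau_k}[\,|g^{(k)}|\,]\big\|\le C\rho^2w_k(t).\tag{B.8}$$

Let $\Omega=\max_{i\le k}\|I_{t,\tau_i}[\Gamma(\theta^{(i)})]\|/w_i(t)^2$. The windows $\tau_i$ decrease with $i$. Hence (B.6), Cauchy–Schwarz, (B.3) and (B.4) give

$$\big\|I_{t,\tau_i}[\,|g^{(i)}|\,]\big\|\le C\,\Omega\,w_i(t)\qquad(i\le k).$$

Apply (B.2) on the window $\tau_i$, with $u=\theta^{(i)}$ and $f=-\zeta^{(i+1)}+g^{(i)}$. With weights evaluated at $t$,

$$\|I_{t,\tau_i}[\Gamma(\theta^{(i)})]\|\le C\big(\rho^2w_i^2+\rho^2\tau_iw_iw_{i+2}+\rho\,\Omega\,w_i^2\big).$$

Since $\tau_iw_{i+2}\le w_i$, we get $\Omega\le C\rho^2+C\rho\,\Omega$. For small $\rho$ this gives $\Omega\le C\rho^2$ and proves (B.8).

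**Step 2: orders $1\le k\le\nu\sqrt t/2$.** Here $k+2<K(t/2)$ and $\tau_k\ge1/(2\nu^2)$. Let $\tau\in[\tau_k/2,\tau_k]$. In Duhamel's formula for $\theta^{(k)}$, substitute $\theta^{(k)}=-A\theta^{(k-1)}-\zeta^{(k)}+g^{(k-1)}$ at time $t-\tau$, and apply (B.1) to $\zeta^{(k)}$. This gives

$$
\begin{aligned}
\theta^{(k)}(t)={}&-AH_\tau\theta^{(k-1)}(t-\tau)-\zeta^{(k)}(t)+\int_0^\tau AH_r\zeta^{(k)}(t-r)\,dr\\
&+H_\tau g^{(k-1)}(t-\tau)+I_{t,\tau}[g^{(k)}].
\end{aligned}
$$

By (B.3), $w_{k-1}\le C\sqrt\tau\,w_k$ and $w_{k+1}\le w_k/\sqrt\tau$. The first line is therefore at most

$$C\rho\,w_k\left((\tau J(\tau))^{1/2}+\tau^{-1/2}+\tau^{-1/2}\int_0^\tau J(r)^{1/2}dr\right).$$

By Lemma A.2, the bracket tends to zero as $\tau\to\infty$.

Now average the identity over $\tau\in[\tau_k/2,\tau_k]$. By (B.8) for orders $k-1$ and $k$, the second line contributes at most $C\rho^2(w_{k-1}/\tau_k+w_k)\le C\rho^2w_k$. Finally, (A.2) gives $a_k\le C\|\theta^{(k)}\|+C\rho w_k/\sqrt{\tau_k}$. Choosing $\nu$ small in terms of $\epsilon$, we obtain

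$$a_k(t)\le(\epsilon\rho+C'\rho^2)\,w_k(t).\tag{B.9}$$

**Step 3: orders $\nu\sqrt t/2<k\le K(t)$, for $t\ge T_0$.** Take $m$ and $\tau_*$ from Lemma A.3 with $\mu=\frac\epsilon2(\nu/24)^2$. Choose $T_0\ge1+\tau_*$ so large that, for $t\ge T_0$:

- $\nu\sqrt t/2\ge2(m+1)$;
- $K(t)-1<K(t-\tau_*)$;
- $w_i(t-\tau_*)\le2w_i(t)$ for all $i\le K(t)$.

The last condition can be met because $K(t)/t\to0$. By the second, (B.5) and (B.7) apply to all orders below $k$ on $[t-\tau_*,t]$. By the first and (B.3), $w_{k-i}\le(24/\nu)^iw_k$ for $0\le i\le m+1$.

Differentiating $\dot X=ZX+\mathcal R$ and using Duhamel's formula gives

$$
\begin{aligned}
X^{(k-1)}(t)={}&Z^me^{\tau_*Z}X^{(k-1-m)}(t-\tau_*)+\sum_{i=0}^{m-1}Z^ie^{\tau_*Z}\mathcal R^{(k-2-i)}(t-\tau_*)\\
&+\int_0^{\tau_*}e^{rZ}\mathcal R^{(k-1)}(t-r)\,dr .
\end{aligned}
$$

Since $\|X^{(k-1-m)}\|\le\max\{a_{k-1-m},a_{k-m}\}$, the first term is at most $2\mu^m(24/\nu)^{m+1}\rho w_k\le\epsilon\rho w_k$. The other terms total at most $C'\rho^2w_k$. So (B.9) holds for these orders too.

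**Step 4: times $t\le T_0$.** The vector field vanishes at zero. On $\|X\|\le1$, its derivatives of each fixed order are bounded in the maximum norm, uniformly in the network. For small $X(0)$, Gronwall's inequality and repeated differentiation give

$$a_k(t)\le C_0'\,\|X(0)\|\,w_k(t)\qquad(t\le T_0,\ k\le K(T_0)),$$

with $C_0'\ge1$. This bound does not use (B.5). We may assume $X(0)\ne0$, and we set $\rho=C_0'\|X(0)\|/\epsilon$. Together with (B.9), for small $\rho$ this yields

$$a_k(t)\le2\epsilon\rho\,w_k(t)\qquad(t\le T,\ \ 1\le k\le K(t)).\tag{B.10}$$

**Step 5: the accumulated nonlinearity.** For $f\ge0$ let $\mathcal N[f]=\sup_{t\le T}\|I_{t,t}[f]\|$. Put $\mathcal E=\mathcal N[\Gamma(\theta)]$, which is finite. We show that $\mathcal E\le C\rho^2$.

Apply (B.2) with $u=\theta$ and $\tau=t$, and write $\bar\theta\dot\zeta=\partial_t(\bar\theta\zeta)-\bar\omega\zeta$. By (B.1), (B.5) and Lemma A.2, the total derivative contributes at most

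$$C\rho^2\Big(1+\int_0^tr^{-1/2}(t-r)^{-1/2}dr\Big)\le C\rho^2 .$$

By (A.2), $|\omega||\zeta|\le C|\omega|^2+C\rho^2(1+t)^{-2}$. With $|g|\le C\Gamma(\theta)$, we obtain

$$\mathcal E\le C\rho^2+C\,\mathcal N[|\omega|^2]+C\rho\,\mathcal E.\tag{B.11}$$

It remains to bound $\mathcal N[|\omega|^2]$ by a small multiple of $\mathcal E$, up to $O(\rho^2)$. Put $\chi=-\dot\zeta+g$. By (B.5) and (B.7),

$$\mathcal N\big[|\chi|^2+|\dot\chi|^2\big]\le C\rho^2(1+\mathcal E).\tag{B.12}$$

Fix $\tau\ge1$, a time $s\in[\tau,T]$ and a node $j$. Let $u=\theta-\theta_j(s)\mathbf 1$ and $y(r)=(H_r|u(s-r)|^2)_j$. Then $y(0)=0$ and $\dot u+Au=\chi$, so

$$y'(r)=\big(H_r[\Gamma(\theta)-2\operatorname{Re}(\bar u\chi)](s-r)\big)_j\le\frac{y(r)}\tau+\big(H_r[\Gamma(\theta)+\tau|\chi|^2](s-r)\big)_j .$$

Gronwall's inequality, (A.3) and $A\mathbf 1=0$ give

$$|AH_\tau\theta(s-\tau)|^2\le e\,J(\tau)\,I_{s,\tau}\big[\Gamma(\theta)+\tau|\chi|^2\big].$$

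Duhamel's formula for $\omega$ reads $\omega(s)=-AH_\tau\theta(s-\tau)+H_\tau\chi(s-\tau)+I_{s,\tau}[\dot\chi]$. Hence

$$|\omega(s)|^2\le3eJ(\tau)\,I_{s,\tau}\big[\Gamma(\theta)+\tau|\chi|^2\big]+3H_\tau|\chi(s-\tau)|^2+3\tau I_{s,\tau}[|\dot\chi|^2].$$

Apply $H_{t-s}$ and integrate over $s\in[\tau,t]$. For $f\ge0$ and $0\le r\le\tau\le t$, the semigroup property gives

$$\int_\tau^tH_{t-s}H_rf(s-r)\,ds\le I_{t,t}[f].$$

Times $s<\tau$ contribute at most $\tau\rho^2$. With (B.12),

$$\mathcal N[|\omega|^2]\le3e\,\tau J(\tau)\,\mathcal E+C\tau^2\rho^2(1+\mathcal E).$$

Insert this in (B.11). By Lemma A.2, we can fix $\tau$, depending only on $\mathcal G$ and $\Lambda$, so that the term containing $\tau J(\tau)$ is at most $\mathcal E/4$. For small $\rho$, the remaining multiples of $\mathcal E$ total at most $\mathcal E/4$. Thus $\mathcal E\le C\rho^2$.

**Step 6: order zero and continuation.** By (A.1) and (B.1),

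$$\theta(t)=H_t(\theta+\zeta)(0)-\zeta(t)+\int_0^tAH_r\zeta(t-r)\,dr+I_{t,t}[g].$$

We have $\|X(0)\|\le\epsilon\rho$, and (B.10) gives $\|\zeta(s)\|\le C\epsilon\rho/\sqrt{1+s}$. Lemma A.2 and Step 5 then give $a_0(t)\le C\epsilon\rho+C\rho^2$. This $C$ is independent of $\epsilon$, so we may fix $\epsilon\le1/4$ with $C\epsilon\le1/4$ at the outset. For small $\rho$ we conclude that

$$a_k(t)\le\tfrac12\rho\,w_k(t)\qquad(t\le T,\ \ 0\le k\le K(t)).$$

The set of $T$ for which (B.5) holds contains $[0,T_0]$. It is closed, because the solution stays bounded and the inequality $k<K(s)$ is strict. It is open by the improved bound, because for $s$ slightly above $T$, an integer $k<K(s)$ satisfies $k\le K(T)$. So (B.5) holds for all $T$.

Taking $k=0,1$, we obtain uniform constants $\delta_1>0$ and $C_1\ge1$ such that, for complex $\|X(0)\|<\delta_1$,

$$\|X(t)\|\le C_1\|X(0)\|,\qquad\|\xi(t)\|\le\frac{C_1\|X(0)\|}{\sqrt{1+t}}.\tag{B.13}$$

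**Step 7: forcing.** The unforced flow $\Phi_t$ is holomorphic on $\|X\|<\delta_1$. By (B.13) and Cauchy's estimate, its derivative $\Phi_t'$ has norm at most $2C_1$ on $\|X\|\le\delta_1/2$. The $\xi$ part of the derivative has norm at most $2C_1/\sqrt{1+t}$ there. While the forced solution stays in this smaller ball, differentiating $s\mapsto\Phi_{t-s}(X(s))$ gives Alekseev's formula

$$X(t)=\Phi_t(X(0))+\int_0^t\Phi_{t-s}'(X(s))\,(0,d(s))\,ds .$$

If $\|X(0)\|+\int_0^\infty\|d\|<\delta_1/(4C_1)$, the solution never leaves that ball. Both estimates of Theorem 4 follow. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 5

*Proof of Theorem 1.* By (1) and (6), $\hat p_j=(1-e^{-\gamma_jt})p_j$. This value is feasible, so the control is well defined and admissible. The Lipschitz property of the optimal dispatch gives

$$|P^g_j(t)-P^{g*}_j(p_j)|+|P^l_j(t)-P^{l*}_j(p_j)|\le C|p_j|\,e^{-t/(2\Lambda)}.$$

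Apply Theorem 4, with a larger $\Lambda$, to

$$\xi_j=\omega_j,\quad F_j=-D_j/M_j,\quad b_j=1/M_j,\quad Q_j=M_j,\quad d_j=(P^g_j-P^l_j-p_j)/M_j .$$

Since $|P_{jk}|\le2\Lambda\|\theta\|$, this proves assertion 1.

In a fixed network, $\omega\to0$ and $\ddot\omega$ is bounded. Barbalat's lemma gives $\dot\omega\to0$, and so $q\to0$. For small $\delta$,

$$\theta^Tq=\sum_{\{j,k\}\in E}(\theta_j-\theta_k)P_{jk}\ge\frac1{2\Lambda}\sum_{\{j,k\}\in E}(\theta_j-\theta_k)^2 .$$

As $\theta$ is bounded, every $P_{jk}\to0$. In the DC model, (7) is linear, so scaling removes the smallness condition. ∎

*Proof of Corollary 5.* First remove the saturations from (8), and drop the index $j$. The equilibrium is

$$(P^g,P^l,\lambda)=\frac p{\alpha+\beta}\,(\beta,-\alpha,-\alpha\beta).$$

Let $(x_g,x_l,x_\lambda)$ be the deviation from it, and let $\xi=(\omega,x_g,x_l,x_\lambda)$. The closed loop has the form (7) with $b=e_1/M$, $d=0$ and $\|X(0)\|\le C\|p\|$. Define

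$$\xi^TQ\xi=M\omega^2+\frac{T^g}{\gamma^g}x_g^2+\frac{T^l}{\gamma^l}x_l^2+\frac{x_\lambda^2}{\gamma^\lambda}+2\epsilon\,x_gx_\lambda .$$

Then $Qb=e_1$, and

$$\xi^TQF\xi=-D\omega^2-\alpha x_g^2-\beta x_l^2+\epsilon\Big(\gamma^\lambda x_g(x_g-x_l)-\frac{\gamma^g}{T^g}x_\lambda(\alpha x_g+\omega+x_\lambda)\Big).$$

For a small $\epsilon>0$ depending only on $\Lambda$, A3 holds with a larger $\Lambda$. Theorem 4 bounds the states, and hence the unsaturated commands, by $C\|p\|$. This trajectory therefore also solves the saturated system, whose solution is unique. Finally $\xi\to0$, and the flows converge as in the previous proof. ∎

## Appendix D. Proof of Theorem 2

Now $h>0$, and constants depend only on $\mathcal G$. We first construct parameters that focus waves on one node.

**Lemma D.1.** There are $\Lambda_0$, a complex number $s$ with $\operatorname{Re}s>0$, and a sequence of networks on graphs of $\mathcal G$, with $\varphi=0$ and $M_j,D_j,B_{jk}\in[1/\Lambda_0,\Lambda_0]$, along which

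$$\|(Ms^2+Ds+L)^{-1}\|\to\infty .$$

*Proof.* For each integer $R$, use (4) to choose a graph and a ball $\mathcal B$ of radius $R$ about a node $o$, with $|\mathcal B|=V(R)\ge e^{hR}$. Let $|j|$ be the distance from $o$. Take a breadth-first spanning tree of the whole graph, with parent map $\pi$.

Put $a=e^{h/2}$, and fix $\epsilon\in(0,1)$ with $\vartheta:=(1+\epsilon)/a+\epsilon\Delta a<1$. Consider the equation

$$y_j=\mathbf 1_{\mathcal B}(j)+(1+\epsilon)\sum_{\pi(k)=j}y_k+\epsilon\sum_{k\sim j}y_k .$$

Its linear part preserves positivity and has norm at most $\vartheta$ for the norm $\sum_ja^{|j|}|y_j|$. It therefore has a solution with

$$y\ge\mathbf 1_{\mathcal B},\qquad y_o\le\frac{V(R)\,a^R}{1-\vartheta},\qquad y_j\ge\epsilon y_k\ \ (j\sim k).$$

By connectedness, every $y_j$ is positive.

Give the tree edge $\{\pi(k),k\}$ the weight $B=(y_k/y_{\pi(k)})^{1/2}\in[\sqrt\epsilon,1]$. Give every other edge the weight $\epsilon/\big(4\Delta(1+\epsilon^{-1/2})\big)$. With $\mathrm i=\sqrt{-1}$, set $\psi_j=(-\mathrm i)^{|j|}\sqrt{y_j}$.

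For $j\ne o$, let $z_j=(L\psi)_j/\psi_j$. The tree edges contribute

$$\sum_{\text{tree edges }\{j,k\}}B_{jk}\;-\;\mathrm i\Big(1-\sum_{\pi(k)=j}\frac{y_k}{y_j}\Big)$$

to $z_j$, and the bracket lies in $[\epsilon/2,1]$. The other edges contribute at most $\epsilon/4$ in modulus. Hence $\operatorname{Re}z_j$ and $-\operatorname{Im}z_j$ both lie in $[\epsilon/4,\Delta+1]$.

Take $\sigma=\epsilon/(32(\Delta+1))$ and $s=\sigma+\mathrm i$. For $j\ne o$ define

$$M_j=\frac{\operatorname{Re}z_j-\sigma\operatorname{Im}z_j}{1+\sigma^2},\qquad D_j=-\operatorname{Im}z_j-2\sigma M_j .$$

These numbers lie in $[\epsilon/8,\,2(\Delta+1)]$ and satisfy $M_js^2+D_js=-z_j$. Set $M_o=D_o=1$.

The matrix $Y=Ms^2+Ds+L$ is symmetric. It is invertible, because $\operatorname{Re}(x^*Yx/s)>0$ for $x\ne0$. The vector $Y\psi$ is supported at $o$, where its modulus is at most $C\sqrt{y_o}$. Row $o$ of $Y^{-1}$ is thus $\psi^T/(Y\psi)_o$, and

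$$\|Y^{-1}\|\ge\frac{V(R)}{C\sqrt{V(R)\,a^R}}\ge\frac{e^{hR/4}}C.\qquad∎$$

*Proof of Theorem 2.* The passage from linear to nonlinear instability follows the usual escape-time argument (see [22]). We arrange it to hold for all admissible controls at once.

Let $x$ collect the frequencies and the angle differences across lines. For each network of Lemma D.1, let $S(t)$ map a constant input $f$ in $M\ddot\theta+D\dot\theta+L\theta=f$ to $x(t)$, from the zero state. Let $\Theta(t)=1+\sup\|S(t)\|$, with the supremum over these networks.

In this linear system, $x$ obeys a closed equation with uniformly bounded matrices. So $\Theta$ is continuous, $\Theta(t)\le Ce^{Ct}$, and $\|\dot S(t)\|\le C\Theta(t)$. The Laplace transform at $s$ of the frequency rows of $S$ is $Y^{-1}$. Lemma D.1 therefore forces $\int_0^\infty e^{-\sigma t}\Theta(t)\,dt=\infty$, and

$$\sigma_*:=\limsup_{t\to\infty}\frac{\log\Theta(t)}t\in(0,\infty).$$

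Put $\sigma_1=3\sigma_*/4$. Then $\Theta(t)\le Ce^{5\sigma_*t/4}$, while $\Theta(t)e^{-\sigma_1t}$ is unbounded. Hence there are arbitrarily large $T$ with

$$\Theta(t)\le\Theta(T)\,e^{-\sigma_1(T-t)}\qquad(0\le t\le T).\tag{D.1}$$

Fix a small $\rho>0$, independent of $T$ and $\kappa$. For large such $T$, choose a network and the signs of $p$ so that

$$|p_j|=\rho/\Theta(T)\ \text{ for all }j,\qquad\|S(T)p\|\ge\rho/2 .$$

By (D.1) at $t=0$, $\|p\|\le\rho e^{-\sigma_1T}$, which is below $\delta$ for large $T$. Give every actuator the time constant $T_a=\max\{1,32\kappa/\sigma_1\}$. Set the cost weights and gains to 1, and let $\Lambda=\max\{\Lambda_0,T_a\}$.

Under any admissible control, $u=P^g-P^l$ satisfies $u(0)=0$ and $\|\dot u\|\le4\kappa\|p\|/T_a$. The solution of (1) satisfies

$$x(t)=-S(t)p+\int_0^tS(t-r)\,\dot u(r)\,dr-\int_0^t\dot S(t-r)\,(q-L\theta)(r)\,dr,$$

where $\|q-L\theta\|\le C\|x\|^2$.

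Write $b(t)=\rho e^{-\sigma_1(T-t)}$. By (D.1), the first term has norm at most $b(t)$, and the second at most $b(t)/8$. As long as $\|x\|\le2b$, the third is at most

$$C\int_0^te^{5\sigma_*(t-r)/4}\,b(r)^2\,dr\le C\,b(t)^2\le b(t)/8 .$$

Here we used $2\sigma_1>5\sigma_*/4$ and the smallness of $\rho$. By continuity, $\|x\|\le2b$ on all of $[0,T]$. It follows that

$$\|x(T)\|\ge\rho/2-\rho/8-\rho/8=\rho/4 .$$

Fix $\tau\ge1$ with $2e^{-\sigma_1\tau}\le1/8$, and take $T>\tau$. Then $\|x(T-\tau)\|\le\rho/8$. So either some frequency has modulus at least $\rho/4$ at time $T$, or some angle difference changes by at least $\rho/8$ during $[T-\tau,T]$. In both cases

$$\sup_{t\le T}\|\omega(t)\|\ge\frac\rho{16\tau}.$$

Finally, the swing equation in (1) gives

$$\sup_{t\le T}\|\omega(t)\|\le\Lambda_0\Big(\Delta\sup_{t\le T}\max_{j\sim k}|P_{jk}(t)|+(2\kappa+1)\|p\|\Big).$$

Since $\|p\|\to0$ as $T\to\infty$, both assertions hold for large $T$ with $c=\rho/(32\,\tau\Lambda_0\Delta)$. ∎
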